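# A Short Proof That General Rewriting Systems Are Strongly Approachable

Claude

*Autonomous unpublished manuscript*

*Feldman's theorem that general rewriting systems can be strongly approached from positive data is proved with a machine that fixes its list of guesses in advance and uses the data only to decide when an entry is released. Neither decidability nor continuity is assumed. A short proof that the best grammar can be found is also given.*

## 1. INTRODUCTION AND DEFINITIONS

A machine is shown the strings of a language one at a time, and after each one it must guess a grammar. Gold (1967) showed that in general the guesses cannot be made to settle on a correct grammar. Feldman (1972) showed that a weaker goal, strong approach, can be reached even for general rewriting systems. His Theorem 2.7 establishes this for classes satisfying a condition called continuity, and his Theorem 2.3 does so for classes with decidable membership. In Section 2 we obtain both theorems from one argument, which uses no lemmas. Section 3 treats his companion results on the best grammar, Theorems 3.5 and 3.6.

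Feldman's proofs attach a counter to each grammar, a device he credits to Manuel Blum. He also reports that Blum (1972) removed the continuity condition. We have not seen that report, and we claim no novelty for the statement of Theorem 2.1. The closest later work is the theorem of Osherson, Stob and Weinstein (1986) that the recursively enumerable sets are *partially identifiable*: exactly one grammar is guessed infinitely often, and it is correct. Gao, Stephan and Zilles (2015) combine partial identification with approximation requirements related to condition (a) below.

Like the earlier proofs, ours rests on the standard observation that a statement of the form ∀∃ can be checked by infinitely many finite tests (cf. Rogers, 1967). The simplification lies in the choice and arrangement of the tests. Remark 2.1 makes the comparison.

A *grammar* is a general rewriting system, given by a start symbol and finitely many unrestricted rules. Its language $L(H)$ is the set of terminal strings derivable from the start symbol. Let $K_t(H)$ be the set of those derivable in at most $t$ steps. These sets are finite, are computable from $H$ and $t$, and increase to $L(H)$. A *class* is a set of grammars over a common terminal alphabet, with an effective enumeration $G_1,G_2,\dots$, in which repetitions are allowed.

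A *text* for $L$, or complete positive information sequence, is a sequence $y_1,y_2,\dots$ whose set of terms is $L$. The samples $S_t=\{y_1,\dots,y_t\}$ therefore increase to $L$. A *machine* reads one item at each time $t$ and computes a guess $A_t$ in the class. Like the machines of Feldman's Theorems 2.3 and 2.7, it may remember its earlier stages (see Remark 2.2).

**Definition 1.1** (Feldman). A machine *approaches* $G$ if

(a) each $y\in L(G)$ belongs to $L(A_t)$ for all large $t$, and

(b) each $H$ with $L(H)\not\subseteq L(G)$ is guessed only finitely often.

It *strongly approaches* $G$ if, in addition,

(c) some one grammar $A$ with $L(A)=L(G)$ is guessed infinitely often.

## 2. INFERRING GRAMMARS

The machine works from a fixed list in which every grammar occurs infinitely often. The $n$th entry may be released once, when whatever it or the text had produced by time $n$ has been produced by both.

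**Theorem 2.1.** *For every class $\mathcal C$ of general rewriting systems there is a machine $M$ which strongly approaches each $G\in\mathcal C$ on each text for $L(G)$.*

*Proof.* Let $H_1,H_2,\dots$ be the list $G_1;\ G_1,G_2;\ G_1,G_2,G_3;\ \dots$, and put $A_0=H_1$.

**Algorithm for $M$ at Stage $t$.** Look for the least unused number $n\le t$ such that

$$S_n\subseteq K_t(H_n)\quad\text{and}\quad K_n(H_n)\subseteq S_t. \tag{1}$$

If there is one, mark it used and guess $H_n$. Otherwise repeat the previous guess.

A number $n$ is eventually used if and only if

$$S_n\subseteq L(H_n)\quad\text{and}\quad K_n(H_n)\subseteq L(G). \tag{2}$$

Indeed, (1) implies (2). Conversely, since the left sides are finite, (2) implies (1) for all large $t$, and $n$ can then be passed over at most $n-1$ times.

Every $n$ with $H_n=G$ satisfies (2). Hence $G$ is guessed infinitely often, which is (c).

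Infinitely many numbers are thus used, and none twice. So for large $t$ we have $A_t=H_{n(t)}$, where the most recently used number $n(t)$ satisfies (2) and tends to infinity.

If $y\in L(G)$, then $y\in S_{n(t)}\subseteq L(A_t)$ for all large $t$, which is (a). If $L(H)\not\subseteq L(G)$, then for all large $t$ we have $K_{n(t)}(H)\not\subseteq L(G)$ and hence $A_t\ne H$, which is (b). ∎

Feldman's Theorems 2.3 and 2.7 are special cases. The proof also determines which grammars are guessed infinitely often: they are exactly the grammars in $\mathcal C$ that generate $L(G)$.

**Remark 2.1.** Feldman's machine for general rewriting systems asks whether the strings derived so far from $G_i$ agree with the sample up to length $n_i$. The counter $n_i$ starts at $i$ and is raised whenever $G_i$ is guessed. He invokes continuity to end each stage. He proves (a) by treating large and small indices separately, and he deduces (c) from (a) and (b) by a priority argument for the first correct grammar.

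The usual proof of partial identifiability is shorter. It guesses $G_i$ at least $n$ times if agreement up to $n$ is observed at some stage beyond $n$. That rule does not give (a), because infinitely many grammars may pass the first test while omitting the same string of the language. To obtain Feldman's theorem from it, one must restore something like the initial value $n_i=i$ and then verify (a).

Both arguments compare two incomplete enumerations at the same moment. Such a test can succeed merely because a string is still missing from both sides, and it can fail again later. One must therefore argue that the enumerations settle on each initial segment, and combine this with a count of the guesses of each grammar.

Test (1) compares time $n$ with the later time $t$. Once true it stays true, and it certifies the statement (2) about the languages themselves. Moreover, the single number $n$ names both the guess and the severity of its test. There is then no need for counters, truncation by length, a settling argument or a division into cases. Conditions (a) and (b) are the two halves of (2) as $n\to\infty$.

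**Remark 2.2.** This remark concerns only the definition of a machine. Feldman writes $A_t=M(S_t)$, although his machines keep counters. His theorems would be false if the guess had to depend on the set $S_t$ alone, as a locking argument in the manner of Blum and Blum (1975) shows.

Take the finite state grammars over $\{a\}$, which form a decidable and continuous class. Let $E_1,E_2,\dots$ be those that generate $a^+$, and suppose that such an $M$ satisfies (b) throughout the class. Given $k$ and $y\in a^+$, every finite subset of $a^+-\{y\}$ extends to a finite subset $F$ such that

$$M(S)\notin\{E_1,\dots,E_k\}\quad\text{for all finite } S \text{ with } F\subseteq S\subseteq a^+-\{y\}.$$

Otherwise repeated extension would give a text for $a^+-\{y\}$ violating (b). Choose strings $y_k$ and corresponding sets $F_k$ in succession, with $y_{k+1}\notin F_k\cup\{y_k,a^k\}\subseteq F_{k+1}$. Present $F_1,\ F_2-F_1,\dots$, leaving $y_k$ to the end of $F_{k+1}-F_k$. This is a text for $a^+$ on which $E_k$ is never guessed once $F_k$ has been presented, so (c) fails.

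## 3. INFERRING THE BEST GRAMMAR

We now ask for guesses of least complexity. This section is independent of Section 2.

**Definition 3.1** (Feldman). A *complexity function* has the form $\gamma(S,H)=\Gamma(c(H),d(S,H))$, where $S$ is a finite set of strings, all values are non-negative rationals, and the following conditions hold.

C1. $\Gamma$ is computable, and is increasing and unbounded in each argument.

C2. $c$ is computable and unbounded on $\mathcal C$. There is a computable $\tau$ such that $c(G_j)\ge c(G_k)$ whenever $k>1$ and $j>\tau(k)$.

C3. $d$ is a partial computable function, defined exactly when $S\subseteq L(H)$. The predicate "$d(S,H)$ is defined and at most $m$" is decidable.

We have made explicit that $d$ is computable where defined. This is part of the axioms of Blum (1967), and it is how Feldman uses C3 in his proof.

An *informant* for $L$ lists all terminal strings, marking those in $L$ positive and the others negative. Let $S_t$ now be the set of positive strings seen by time $t$. Call $H$ *refuted* at time $t$ if $K_t(H)$ contains a string already marked negative. On a text, no grammar is ever refuted.

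**Theorem 3.2.** *For every class $\mathcal C$ and complexity function $\gamma$ there is a machine with the following behaviour on each text or informant for $L(G)$, $G\in\mathcal C$. The guess $A_t$ minimizes $\gamma(S_t,H)$ over all unrefuted $H\in\mathcal C$ with $S_t\subseteq L(H)$. On an informant, the machine also approaches $G$.*

*Proof.* For each integer $b$, the set

$$B_b=\{H\in\mathcal C:\ \gamma(S_t,H)\text{ is defined and at most } b\}$$

is finite and can be computed as follows. Find $k>1$ with $\Gamma(c(G_k),0)>b$. By C1 and C2, such a $k$ exists, and only $G_1,\dots,G_{\tau(k)}$ can belong to $B_b$. For each of these grammars $H$, find $m$ with $\Gamma(c(H),m)>b$ and test whether $d(S_t,H)\le m$. If not, then $H\notin B_b$. If so, compute $\gamma(S_t,H)$ and compare it with $b$.

**Algorithm at Stage $t$.** Compute $B_1,B_2,\dots$ until one of them has an unrefuted member. Among its unrefuted members, guess the first of least complexity.

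The search ends, since $G$ is never refuted and belongs to some $B_b$. The guess is optimal, since every competitor outside $B_b$ has complexity greater than $b$. Condition (a) holds because $S_t\subseteq L(A_t)$. On an informant, any $y\in L(H)-L(G)$ is eventually both in $K_t(H)$ and marked negative. From then on $H$ is refuted, which gives (b). ∎

For a finite class, where $c$ is necessarily bounded, one examines all its members in computing $B_b$.

**Remark 3.1.** The case of texts is Feldman's Theorem 3.5. The case of informants is his Theorem 3.6, whose machine likewise discards grammars known to derive a negative string. The two cutoffs, on $c$ and on $d$, are his. He first sorts the class by $c$ and then dovetails derivations to obtain a bound on $\gamma$. Trying the bounds $b=1,2,\dots$ in turn, a familiar search device, makes both steps unnecessary.

## REFERENCES

BLUM, L., AND BLUM, M. (1975), Toward a mathematical theory of inductive inference, *Information and Control* **28**, 125–155.

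BLUM, M. (1967), A machine-independent theory of the complexity of recursive functions, *J. Assoc. Comput. Mach.* **14**, 322–336.

BLUM, M. (1972), "Some Results in Learning and Inductive Inference," Computer Science Department, University of California, Berkeley (as cited by Feldman).

FELDMAN, J. (1972), Some decidability results on grammatical inference and complexity, *Information and Control* **20**, 244–262.

GAO, Z., STEPHAN, F., AND ZILLES, S. (2015), Combining models of approximation with partial learning, arXiv:1507.01215.

GOLD, E. M. (1967), Language identification in the limit, *Information and Control* **10**, 447–474.

OSHERSON, D., STOB, M., AND WEINSTEIN, S. (1986), "Systems That Learn," MIT Press, Cambridge, Mass.

ROGERS, H., JR. (1967), "Theory of Recursive Functions and Effective Computability," McGraw-Hill, New York.
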